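# The Download Cost of Local Differential Privacy in Contextual Online Learning for Diagnosis at the Mobile Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—A patient who hides her context from an edge server cannot simply ask it for the record that suits her. Existing regret bounds under local differential privacy (LDP) avoid this difficulty by letting every patient download the whole policy. We determine the minimax regret when she cannot. There are $T$ patients and $K$ records, and mean rewards are Lipschitz in a $d$-dimensional context. Each patient has one interactive session under pure $\varepsilon$-LDP, keeps her treatment hidden, and downloads $b\ge\max\{\varepsilon,5\log_2K\}$ bits. Let $B=b/\log_2K$ and $\psi=\min\{e^\varepsilon,(e^\varepsilon-1)^2\}$. Up to universal constants, the minimax regret is $T\min\{1,\Delta\}$, where**

$$\Delta=\max\left\{\Big(\frac KT\Big)^{\frac1{d+2}},\ \Big(\frac K{T\psi}\Big)^{\frac1{2d+2}},\ B^{-\frac1d}e^{-\frac{\varepsilon}{d+1}},\ \Big(\frac K{Te^\varepsilon B^{1/d}}\Big)^{\frac1{2d+3}}\right\}.\tag{1}$$

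**The third term is the cost of private retrieval. The fourth arises because retrieval and learning share one privacy budget. We then consider efficient protocols that are computationally private against an honest-but-curious server, with $K=2$, fixed $d$ and $\varepsilon=O(\log T)$. Regret below a small constant times $T(be^\varepsilon)^{-1/d}$ implies oblivious transfer. A fixed regret exponent below one is attainable with arbitrarily small polynomial download if and only if single-server private information retrieval is attainable with such download.**

***Index Terms*—Contextual online learning, edge computing, local differential privacy, minimax regret, private information retrieval, randomized response.**

## I. Introduction

### A. Motivation

Liu, Zhou, Qiu and Wu [1] propose a system for diagnosing coronary heart disease in which edge nodes keep a growing tree of medical records. The tree is searched with a patient's context, one record is returned, and her feedback updates the tree. The design has three aims: sublinear regret, privacy without a trusted third party, and a light load on the mobile terminal.

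In that workflow the context reaches the tree, and randomized response is applied to the selected record. If the edge nodes are not trusted, the context itself must be protected. This raises three issues.

1) *Private retrieval:* The policy is stored at the edge, and the address of the entry a patient needs reveals her context. Downloading the whole policy protects her, but the policy grows polynomially with the number of patients.

2) *One budget with two uses:* A patient discloses information both to obtain a record and to report its outcome. The two disclosures compete for the same $\varepsilon$.

3) *The role of cryptography:* The system in [1] also uses secret sharing and homomorphic encryption. Since LDP is much weaker than secrecy, one might hope that weaker tools would suffice to keep the policy at the edge.

Our contributions are as follows.

1) We give a protocol with regret $O(T\min\{1,\Delta\})$ for every context sequence fixed in advance (Theorem 2). It applies the randomized response matrix of [1] once per patient, and releases the response in two parts, before and after treatment.

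2) We prove a matching lower bound for pure LDP and $b\ge\max\{\varepsilon,5\log_2K\}$ (Theorem 3). It allows arbitrary interaction within a session and unlimited upload. In particular, bounded $\varepsilon$ and bounded download force linear regret.

3) For efficient, computationally private protocols with two records and $\varepsilon=O(\log T)$, we show that regret below $cT(be^\varepsilon)^{-1/d}$ requires oblivious transfer (Theorem 4). Removing the polynomial download cost is equivalent to private information retrieval (Theorem 5).

Section II reviews earlier work, and Section III defines the model. Section IV gives the protocol and its analysis. Section V treats computational privacy. Sections VI and VII discuss the results and conclude.

## II. Related Work

Without privacy, the regret exponent for Lipschitz contexts and finitely many arms is $(d+1)/(d+2)$; see [2]. Zheng *et al.* [3] study contextual bandits under LDP. The closest results are those of Chen and Rakhlin [4] and Ma *et al.* [5]. The former obtain the rate $\tilde\Theta(\varepsilon^{-1/(d+1)}T^{(2d+1)/(2d+2)})$ at high privacy, up to a polynomial in $K$. The latter incorporate a margin condition. Richard [6] treats finite context sets. These works do not limit the download, and they correspond to the first two terms of (1). Work on communication-efficient LDP, such as [7], [8], concerns the upload. We borrow its use of random signs to separate reports.

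Differentially private retrieval from a fixed database is studied by Toledo *et al.* [9] and Patel *et al.* [10]. In a balls-and-bins model with $n$ blocks, [10] shows that errorless retrieval needs $\Omega(n)$ operations and that constant error needs $\Omega(n/e^\varepsilon)$. Yakimenka *et al.* [11] trade download against distortion and leakage. Nothing has to be learned in these models. To our knowledge, the last two terms of (1) are new.

Our lower bound tracks an average of exponentiated maximal leakage [12]. Its learning step combines the planted-arm argument of [13] with coordinatewise divergence bounds in the style of [14].

Di Crescenzo *et al.* [15] prove that nontrivial single-server private information retrieval (PIR) implies oblivious transfer (OT). Haitner *et al.* obtain OT from accurate private protocols for XOR [16] and inner product [17]. Section V combines the reduction of [15] with amplification by shuffling [18], dense models [19], [20], and OT amplification [21]. Suppressing residual leakage with random curves follows Boyle *et al.* [22].

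## III. System Model

### A. Context and Record Model

Contexts lie in $[0,1]^d$ with the sup norm, and there are $K\ge2$ records. An instance is a function $f:[0,1]^d\times[K]\to[0,1]$ that is 1-Lipschitz in the context. The contexts $x_1,\dots,x_T$ are arbitrary but fixed in advance.

Patient $t$ has *type* $(x_t,y_t)$, where $y_t\in\{0,1\}^K$ lists her potential outcomes. The variables $y_t(a)$ are independent Bernoulli variables with means $f(x_t,a)$.

### B. Session Model With LDP

The edge nodes may pool their information, so we treat them as one party, *the edge*. Patients arrive in order, and each has one session of $b$ rounds. In each round she sends a finite, possibly empty, string and the edge replies with one bit. She then sends a final string. Longer replies are sent bit by bit, and shorter downloads are padded.

At a point of her choice during the session, the patient selects a record $a_t$ and observes $y_t(a_t)$. She sees no other outcome. The edge sees only the transcript $\tau$ of the session.

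The edge remembers all earlier sessions. The patient knows $t$, her context and the replies. Anything she reads from a remote ledger counts as a reply, and any address she requests counts as a message. Both parties have private coins. They may also share a free random seed that is independent of the data.

*Definition 1:* A protocol is $\varepsilon$-LDP if, for every $t$, every history, and every value of the seed and of the edge's coins,
$$\Pr[\tau\mid u]\le e^\varepsilon\Pr[\tau\mid u']$$
for all transcripts $\tau$ and all types $u,u'$.

### C. Diagnosis Recommendation Problem

The regret of a protocol is the supremum, over instances and context sequences, of
$$\sum_{t=1}^T\mathbb E\big[\max_af(x_t,a)-f(x_t,a_t)\big].$$
Let $R^*$ be its infimum over $\varepsilon$-LDP protocols with download $b$. Throughout Section IV we assume
$$\varepsilon>0,\qquad b\ge\max\{\varepsilon,\,5\log_2K\},\tag{2}$$
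and $B,\psi,\Delta$ are as in (1). The symbols $\lesssim$ and $\gtrsim$ hide universal constants, which do not depend even on $d$.

## IV. Proposed Algorithm

### A. Algorithm Descriptions

Halving the coordinates cyclically gives a binary tree of boxes. A level with $m$ boxes has diameter at most $2m^{-1/d}$. For powers of two $k\le g\le m$, we call the boxes of the corresponding levels *blocks*, *groups* and *cells*.

We use the following known result [23], [24]. There is a $K$-armed bandit learner with this property: for every $N$ and every reward table in $[-1,1]$ chosen in advance, its expected regret after $N$ plays against any fixed arm is $O(\sqrt{KN})$. Each cell $j$ runs a copy of this learner, and $a_j$ denotes its current arm. The list $(a_j)$ is the *table*.

**Algorithm 1: $\mathrm{TREE}(k,g,m)$.** Put $\gamma=2g/(2g-1+e^\varepsilon)$. For each patient:

1. With probability $\gamma$ she privately becomes a *decoy* and draws a uniform pair $(G,z)$, consisting of a group and a sign. Otherwise she is *truthful*, and $G$ is the group containing her context.
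2. She sends the block containing $G$.
3. The edge draws fresh independent uniform signs $s_j$. It sends $(a_j,s_j)$ for the $m/k$ cells of that block.
4. A truthful patient in cell $j$ selects $a_j$ and sets $z=s_j(2y(a_j)-1)$.
5. She sends $(G,z)$. Every learner $j$ in $G$ receives the reward $s_jz$ and draws its next arm.

Write $\lfloor v\rfloor_2$ for the largest power of two not exceeding $v$. When $k=1$ the whole table is downloaded, so a decoy can also use the entry of her own cell. Let $\mathrm{FULL}(m)$ be this version, with $g=\lfloor\min\{m,e^\varepsilon\}\rfloor_2$.

When $k>1$, a decoy usually receives the wrong block. We give her a second, coarser table.

**Algorithm 2: Diagnosis with bounded download.** Assume $\Delta<1$. Put $m=\lfloor\Delta^{-d}\rfloor_2$ and $m_0=\lfloor B/5\rfloor_2$.

1. If $\Delta\ge B^{-1/d}/2$, run $\mathrm{FULL}(\min\{m,m_0\})$.
2. Otherwise put
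$$\lambda=e^\varepsilon\Delta B^{1/d},\qquad k=m/m_0,\qquad g=\lfloor\min\{m,10\lambda\}\rfloor_2.$$
Maintain a fine routine $\mathrm{TREE}(k,g,m)$, with decoy probability $\gamma$, and a coarse routine $\mathrm{FULL}(m_0)$. For each patient, the edge announces a fresh coin with heads probability $\gamma$.
   - On heads, she takes part in the coarse routine.
   - On tails, she downloads the coarse table and takes part in the fine routine. If she is a decoy, she selects her entry of the coarse table.

The parameters in the second case are admissible. Indeed, $m>\Delta^{-d}/2>B\ge m_0$. The third term of (1) gives $\lambda\ge\Delta^{-d}/B$. Since $m_0>B/10$, we get $k\le10\lambda$, and hence $k\le g\le m$. The same term gives $e^\varepsilon>4$, and the case condition gives $\lambda<e^\varepsilon/2$. Therefore
$$\gamma\le2ge^{-\varepsilon}\le20\Delta B^{1/d},\qquad1-\gamma=\frac{e^\varepsilon-1}{2g-1+e^\varepsilon}\ge\frac1{15}.\tag{3}$$

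### B. Privacy Analysis

*Theorem 1:* Algorithm 2 is $\varepsilon$-LDP. Each patient downloads at most $b$ bits and uploads $O(1+\varepsilon)$ bits.

*Proof:* Fix the announced coin and the replies. The patient's messages are determined by $(G,z)$. Each pair is sent with probability $\gamma/(2g)$ or $\gamma/(2g)+1-\gamma$, where $g$ and $\gamma$ are those of the routine in use. These probabilities equal
$$\frac1{2g-1+e^\varepsilon}\quad\text{and}\quad\frac{e^\varepsilon}{2g-1+e^\varepsilon},$$
which proves privacy.

A table entry with its sign takes $\lceil\log_2K\rceil+1\le2\log_2K$ bits. At most $2m_0$ entries and one coin are sent, for a total of at most $5m_0\log_2K\le b$ bits. The upload bound follows from $g\le5e^\varepsilon$. ∎

*Remark 1:* The two probabilities are the entries of the design matrix in [1, Theorem 1]. A single decision to be a decoy protects both the request and the feedback.

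### C. Regret Analysis

*Lemma 1:* Run $\mathrm{TREE}(k,g,m)$ on $N$ fixed contexts. Let $\ell_t$ be the regret at $x_t$ of the current table entry for the cell of $x_t$. Then
$$\sum_{t=1}^N\mathbb E\ell_t\lesssim Nm^{-1/d}+\frac m{1-\gamma}\sqrt{\frac{KN}g}.$$

*Proof:* Condition on all decoy indicators and reported groups, which depend only on the contexts and the patients' coins. Each learner $j$ in a group $G$ is then updated at a fixed set of $N_G$ times.

Consider one such time, and condition on the past. If the patient is truthful and lies in cell $j$, the learner's reward is a sign with mean $2f(x_t,a_j)-1$. Otherwise $s_j$ is independent of $z$, and the reward is a fair sign. The learner therefore behaves exactly as it would against a random reward table drawn in advance.

Let $a_j^*$ be optimal at the center of cell $j$. The learner's guarantee gives
$$\sum_{t\text{ truthful in }j}\mathbb E[f(x_t,a_j^*)-f(x_t,a_{j,t})]\lesssim\sqrt{KN_G},$$
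where $a_{j,t}$ is its arm at time $t$. Summing over cells gives a bound of order $(m/g)\sum_G\sqrt{KN_G}\le m\sqrt{KN/g}$.

Now remove the conditioning. Patient $t$ is truthful with probability $1-\gamma$, independently of the current table. Dividing by $1-\gamma$ therefore extends the bound to all patients. Finally, $a_j^*$ has regret at most $4m^{-1/d}$ throughout its cell. ∎

*Theorem 2:* Under (2), $R^*\lesssim T\min\{1,\Delta\}$. For $\Delta<1$, Algorithm 2 attains this bound.

*Proof:* The case $\Delta\ge1$ is trivial. Consider first $\mathrm{FULL}(m')$ with $m'\le\Delta^{-d}$, and call its parameters $g',\gamma'$. We have $1-\gamma'\ge(e^\varepsilon-1)/(3e^\varepsilon)$. Treating $e^\varepsilon\le2$ and $e^\varepsilon>2$ separately gives
$$g'(1-\gamma')^2\ge\min\{m',\psi\}/72.$$
By the first two terms of (1), the second summand in Lemma 1 is then at most a constant times
$$\sqrt{KT\max\{\Delta^{-d},\Delta^{-2d}/\psi\}}\le T\Delta.\tag{4}$$
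In the first case of Algorithm 2, $\min\{m,m_0\}^{-1/d}\le20\Delta$, so the claim follows.

In the second case, apply Lemma 1 conditionally on the edge's announced coins. There are three kinds of patients.

*Truthful patients in the fine routine.* Their regret is at most a constant times
$$T\Delta+\sqrt{KT\max\{m,m^2/\lambda\}},$$
by (3). Since $m^2/\lambda\le\Delta^{-2d-1}/(e^\varepsilon B^{1/d})$, the first and fourth terms of (1) bound this by $2T\Delta$.

*Patients in the coarse routine.* Their expected number is $\gamma T$. By (3) and (4), their regret is $\lesssim\gamma Tm_0^{-1/d}+T\Delta\lesssim T\Delta$.

*Decoys in the fine routine.* Let $\ell_t^0$ be the regret of the coarse table at $x_t$. It is independent of the coins of round $t$. The decoys therefore incur $(1-\gamma)\gamma\sum_t\mathbb E\ell_t^0$. The patients in the coarse routine incur $\gamma\sum_t\mathbb E\ell_t^0$, which is at least as large. ∎

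*Theorem 3:* Under (2), $R^*\gtrsim T\min\{1,\Delta\}$.

We prove this through three lemmas about one random instance.

**The instance.** Fix an integer $m\ge1$ and put $M=\lceil52B\rceil$. A cube of side $1/8$ contains $n$ points at mutual distance at least $n^{-1/d}/16$. In three such cubes at mutual distance at least $1/8$, choose sets $\mathcal G_1,\mathcal G_2,\mathcal G_3$ of this kind, with sizes $M,m,m$. Give $\mathcal G_1$ the height $h_1=M^{-1/d}/16$, and give the other two sets the height $h=m^{-1/d}/16$.

Each point $j$ receives an independent label $\theta_j$. On $\mathcal G_1\cup\mathcal G_2$ the label is uniform in $[K]$. On $\mathcal G_3$ it is $0$ with probability $1/2$, and is otherwise uniform in $[K]$. Call this prior $\pi$.

At point $j$, record $\theta_j$ has mean $1/2$ plus the height, and all other records have mean $1/2$. If $\theta_j=0$, all means are $1/2$. These values are 1-Lipschitz and extend to an instance. Contexts are i.i.d.: one of the three sets is chosen uniformly, and then a uniform point of it.

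Suppose a protocol has regret at most $rT$, with $r>0$. Fix the seed and the edge's coins so that the regret, averaged over this instance and these contexts, is still at most $rT$.

**Factorization.** Fix $t$, and let $H$ be the list of earlier transcripts. Collecting the moves of each party gives
$$\Pr[\tau,\ a_t=a\mid H,x,y]=\alpha_H(\tau)\,\beta(\tau,a\mid x,y(a)).$$
Here $\alpha_H(\tau)\in\{0,1\}$ indicates that the replies in $\tau$ are those the edge would give. Write $\beta(\tau\mid x,y)=\sum_a\beta(\tau,a\mid x,y(a))$. Against each fixed reply string the patient's probabilities sum to one, so
$$\sum_\tau\beta(\tau\mid u)\le2^b\quad\text{for every type }u.\tag{5}$$

Let $\beta^+(\tau)$ and $\beta^-(\tau)$ be the maximum and minimum of $\beta(\tau\mid u)$ over the finitely many types in the construction. Put $\bar\alpha(\tau)=\mathbb E\alpha_H(\tau)$, and discard transcripts with $\bar\alpha(\tau)=0$. Privacy gives $\beta^+\le e^\varepsilon\beta^-$. Define
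$$\Lambda_t=\sum_\tau\bar\alpha(\tau)\beta^+(\tau)\in[1,e^\varepsilon],\qquad\Lambda=\frac1T\sum_t\Lambda_t.$$
This quantity plays the role of the number of groups in Algorithm 1.

Let $\pi_\tau(\theta)=\pi(\theta)\,\mathbb E[\alpha_H(\tau)\mid\theta]/\bar\alpha(\tau)$. The record is selected before any outcome is seen, so the law of $(\theta,a_t)$ may be computed with $y=\mathbf 0$. Hence
$$\Pr[a_t\ne\theta_j\mid x_t=j]=\sum_{\tau,a}\bar\alpha(\tau)\,\beta(\tau,a\mid j,0)\,\pi_\tau(\theta_j\ne a).\tag{6}$$

Call $\tau$ *typical* if $\bar\alpha(\tau)\ge2^{-b}e^{-\varepsilon}/8$. Say that $\tau$ *resolves* a point $j\in\mathcal G_1\cup\mathcal G_2$ if $\max_a\pi_\tau(\theta_j=a)\ge3/4$.

*Lemma 2:* For every type $u$, the atypical transcripts have total weight at most $e^{-\varepsilon}/8$ under $\bar\alpha(\cdot)\beta(\cdot\mid u)$. A typical transcript resolves at most $26B$ points.

*Proof:* The first claim follows from (5). For the second, $\pi_\tau\le\pi/\bar\alpha(\tau)$, so (2) gives
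$$\mathrm{KL}(\pi_\tau\|\pi)\le b\ln2+\varepsilon+\ln8\le3b.$$
Since $\pi$ is a product measure, this divergence is at least the sum of the marginal divergences. A resolved point contributes at least the binary divergence $\mathrm{kl}(3/4,1/K)\ge(\ln K)/6$. This inequality is checked directly for $K=2$. For $K\ge3$ it follows from $\mathrm{kl}(3/4,1/K)\ge\frac34\ln K-0.57$. Thus at most $18b/\ln K\le26B$ points are resolved. ∎

*Lemma 3:* (a) We always have $r\ge h_1e^{-\varepsilon}\Lambda/30$. (b) If $\Lambda\le m/(80B)$, then $r\ge h/24$.

*Proof:* (a) A typical transcript leaves at least half of $\mathcal G_1$ unresolved. Averaging (6) over $\mathcal G_1$ gives
$$\Pr[a_t\ne\theta_{x_t}\mid x_t\in\mathcal G_1]\ge\frac18\sum_{\tau\text{ typical}}\bar\alpha(\tau)\beta^-(\tau)\ge\frac{e^{-\varepsilon}}8\Big(\Lambda_t-\frac18\Big)\ge\frac{e^{-\varepsilon}\Lambda_t}{10}.$$
This set has probability $1/3$, and each error on it costs $h_1$. Averaging over $t$ proves (a).

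(b) Take $j$ uniform in $\mathcal G_2$ and $y=\mathbf 0$. The probability that the transcript is typical and resolves $j$ is at most
$$\frac{26B}m\sum_\tau\bar\alpha(\tau)\beta^+(\tau)=\frac{26B\Lambda_t}m.$$
By (6), the error probability on $\mathcal G_2$ is at least $\frac14(\frac78-26B\Lambda_t/m)$. Its average over $t$ is at least $1/8$, which gives $r\ge h/24$. ∎

*Lemma 4:* Put $\Lambda'=\min\{\Lambda,m,(e^\varepsilon-1)^2\}$. If $\Lambda'\le m^2K/(288h^2T)$, then $r\ge h/24$.

*Proof:* Let $P_\theta$ be the joint law of all transcripts. Given $H$ and $\theta$, the transcript of round $t$ has law $\alpha_H(\tau)p(\tau)$, where $p(\tau)$ is the mean of $\beta(\tau\mid u)$ over the random type $u$. For $j\in\mathcal G_3$, put
$$D_{j,a}(\tau)=\beta(\tau,a\mid j,1)-\beta(\tau,a\mid j,0).$$
Each such point has probability $1/(3m)$, and each outcome has probability at least $1/3$. Thus $\sum_{j,a}|D_{j,a}|\le9mp$. For each $j$ we also have
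$$\sum_a|D_{j,a}|=\max_y\beta(\tau\mid j,y)-\min_y\beta(\tau\mid j,y)\le\beta^+-\beta^-\le\min\{\beta^+,(e^\varepsilon-1)p\}.$$
Together these give
$$\sum_{j,a}D_{j,a}^2\le\min\{9mp\beta^+,\ 81m^2p^2,\ m(e^\varepsilon-1)^2p^2\}.\tag{7}$$

When $\theta_j=0$, let $\theta^{j,a}$ be obtained by changing this label to $a$. The change adds $hD_{j,a}/(3m)$ to $p$. The new value is at least $p/2$, because the probability of each type falls by at most a factor of two. Bounding KL by $\chi^2$, the divergence in round $t$ given $H$ is at most
$$2\Big(\frac h{3m}\Big)^2\sum_\tau\alpha_H(\tau)\frac{D_{j,a}(\tau)^2}{p(\tau)}.$$
The chain rule and (7) yield
$$\mathbb E_\theta\sum_{j:\theta_j=0}\sum_a\mathrm{KL}(P_\theta\|P_{\theta^{j,a}})\le\frac{18h^2T\Lambda'}m.$$

Now take $j\in\mathcal G_3$ and $a\in[K]$ uniform, and draw $\theta$ from $\pi$ conditioned on $\theta_j=0$. The mean divergence is at most $36h^2T\Lambda'/(m^2K)\le1/8$. By Pinsker's inequality, the mean total variation distance is at most $1/4$.

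The probability that patient $t$ with context $j$ selects $a$ is a function of $H$. Under $P_\theta$ its average over $a$ is $1/K$. Under $P_{\theta^{j,a}}$ its overall mean is therefore at most $1/K+1/4\le3/4$. A label in $\mathcal G_3$ is nonzero with probability $1/2$, so a patient in this set loses $h$ with probability at least $1/8$. ∎

*Proof of Theorem 3:* Put $\rho=400r$. If $\rho\ge1$, we are done. Otherwise take $m=\lfloor\rho^{-d}\rfloor$. Then $\rho^{-d}/2\le m\le\rho^{-d}$ and $\rho/16\le h\le\rho/8$.

Since $h/24>r$, the hypotheses of Lemma 3(b) and Lemma 4 both fail. Together with Lemma 3(a), this gives
$$\frac{\rho^{-d}}B\lesssim\Lambda\lesssim\rho B^{1/d}e^\varepsilon,\qquad\frac KT\rho^{-2d-2}\lesssim\min\{\Lambda,\ \rho^{-d},\ (e^\varepsilon-1)^2\}.\tag{8}$$
Using also $\Lambda\le e^\varepsilon$, we obtain
$$\rho^{d+2}\gtrsim\frac KT,\qquad\rho^{2d+2}\gtrsim\frac K{T\psi},\qquad\rho^{d+1}\gtrsim B^{-\frac{d+1}d}e^{-\varepsilon},\qquad\rho^{2d+3}\gtrsim\frac K{Te^\varepsilon B^{1/d}}.$$
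Hence $\rho\gtrsim\Delta$. ∎

*Remark 2:* Inequality (8) explains the fourth term. Learning needs informative transcripts. Under pure LDP, every such transcript must sometimes be produced by patients whom its replies do not help.

The resulting loss can be polynomial. Take $d=1$, $K=2$, $e^\varepsilon=T^{1/3}$ and $B=T^{1/6}$. Each of the first three terms of (1) corresponds to regret $T^{2/3}$, yet the minimax regret is $\Theta(T^{7/10})$.

*Remark 3:* For fixed $d$, $K$ and $\varepsilon$, the minimax regret is $\Theta(T^{(2d+1)/(2d+2)}+Tb^{-1/d})$. The unrestricted rate therefore requires $b=\Omega(T^{d/(2d+2)})$, which is the size of the whole table. A logarithmic download, such as one path through a balanced tree, leaves regret $\Omega(T/(\log T)^{1/d})$.

## V. Computational Privacy Analysis

We now fix $d$, take $K=2$, and consider families of protocols indexed by $T$, which also serves as the security parameter. A family is *efficient* if its parameters and all moves are computable in time $\mathrm{poly}(T)$, and $e^\varepsilon\le\mathrm{poly}(T)$. Contexts have polynomially many bits, and there is no shared seed. Condition (2) is not needed.

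*Definition 2:* The edge's *view* of a session consists of the transcript and the coins it uses in that session. A family is *computationally $\varepsilon$-private* if, for every polynomial size bound, there is a negligible $\delta(T)$ such that
$$\Pr[C(\text{view})=1\mid u]\le e^\varepsilon\Pr[C(\text{view})=1\mid u']+\delta$$
for all circuits $C$ of that size, all rounds, all reachable states of the edge, and all types $u,u'$.

All adversaries below follow the protocol and have polynomial size. In PIR, a server holds $X\in\{0,1\}^n$ and a client holds $i\in[n]$, and both run in time $\mathrm{poly}(n)$. The client learns $X_i$ with negligible error, and the server's views for any two indices are computationally indistinguishable.

### A. Retrieval From Diagnosis

Suppose the regret is at most $rT$, and let $\theta$ be any string of $m\le\mathrm{poly}(T)$ bits. Identify the two records with the two bit values. Choose $m$ points of a dyadic grid with spacing $2h$, where $m^{-1/d}/4\le h\le1/2$. Set $f(j,a)=1/2+h\mathbf 1\{a=\theta_j\}$ on these points.

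A server holding $\theta$ announces a uniform $t\in[T]$. It simulates the first $t-1$ sessions itself, with uniform contexts on the $m$ points, and reaches a state $\sigma$. A client *queries* $j$ by running a session from $\sigma$ with type $(j,\mathbf 0)$, and takes the selected record as her answer. Each wrong record costs $h$, so for uniform $j$,
$$\Pr[\text{answer}\ne\theta_j]\le r/h\le4rm^{1/d}.\tag{9}$$

A *batch* for $j$ consists of $L$ independent sessions, each started from $\sigma$. One of them, in a uniformly random position, queries $j$. The others query the fixed point $1$. Given $t$ and $\sigma$, let $V_j$ be the law of the view of a query to $j$.

*Lemma 5:* Consider an efficient, computationally $\varepsilon$-private family. Fix a polynomial size bound and an inverse polynomial $\xi$. For large $T$ and all $t,\sigma,j$, there is a distribution $\tilde V_j\le e^\varepsilon V_1$ that circuits of that size distinguish from $V_j$ with advantage at most $\xi$. If $S_j$ is the law of a batch with $\tilde V_j$ in place of $V_j$, then
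$$\|S_j-V_1^{\otimes L}\|_1\le\sqrt{e^\varepsilon/L}.\tag{10}$$

*Proof:* The first claim is the dense model argument of [19], [20], which we recall. Suppose it fails. By the minimax theorem, some mixture of circuits separates $V_j$ by more than $\xi$ from every distribution $Z\le e^\varepsilon V_1$. Views have polynomial length, so an average $\phi$ of polynomially many of these circuits approximates the mixture within $\xi/4$ everywhere. Thus
$$\mathbb E\phi(V_j)>\max_Z\mathbb E\phi(Z)+\xi/2.$$
The maximizing $Z$ puts density $e^\varepsilon$ on the largest values of $\phi$. For a suitable threshold $\omega\in[0,1]$, the maximum therefore equals $\omega+e^\varepsilon\mathbb E(\phi(V_1)-\omega)_+$. Applying Definition 2 to the threshold tests of $\phi$ gives
$$\mathbb E\phi(V_j)\le\omega+\int_\omega^1\Pr[\phi(V_j)>z]\,dz\le\omega+e^\varepsilon\mathbb E(\phi(V_1)-\omega)_++\delta.$$
This is a contradiction for large $T$.

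Under $V_1^{\otimes L}$, the density of $S_j$ is an average of $L$ independent variables with mean one and values in $[0,e^\varepsilon]$. Its variance is at most $e^\varepsilon/L$, which proves (10). ∎

### B. Necessity of Oblivious Transfer

We use the following form of Wullschleger's amplification theorem [21]. Suppose an efficient protocol gives a sender bits $(X_0,X_1)$ and a receiver bits $(c,Y)$. There is an absolute constant $\eta_0\in(0,1)$ such that semi-honest OT exists if, for all large security parameters:

- $\Pr[Y\ne X_c]\le\eta_0$;
- no polynomial-size circuit predicts $c$ from the sender's view with advantage above $\eta_0$;
- no polynomial-size circuit predicts $X_{1-c}$ from the receiver's view with advantage above $\eta_0$.

Here advantage means $2\Pr[\text{correct}]-1$. Revealing the error bit $Y\oplus X_c$ adds at most $2\eta_0$ to each advantage, so that variant of the definition changes only the constant.

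*Theorem 4:* There is an absolute $c_0>0$ with the following property. If an efficient, computationally $\varepsilon$-private family with download $b\ge1$ has regret at most $c_0T(be^\varepsilon)^{-1/d}$ for all large $T$, then semi-honest OT exists.

*Proof:* Put $L=\lceil4e^\varepsilon/\eta_0^2\rceil$ and $m=\lceil2Lb/\eta_0^2\rceil\le11be^\varepsilon/\eta_0^4$.

The sender chooses a uniform $\theta\in\{0,1\}^m$ and acts as the server. The receiver chooses independent uniform indices $j_0,j_1$ and a uniform bit $c$. She runs a batch for $j_c$, obtains an answer $Y$, and then announces $(j_0,j_1)$. The sender outputs $(\theta_{j_0},\theta_{j_1})$.

By (9), the error is at most $44c_0/\eta_0^4$. This equals $\eta_0$ for $c_0=\eta_0^5/44$.

To bound the sender's advantage, fix $j_0,j_1$ and all its choices before the batch. By Lemma 5, its advantage on $c$ is at most $\sqrt{e^\varepsilon/L}+o(1)\le\eta_0$.

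The receiver's view depends on $\theta$ only through $Lb$ reply bits, and $j_{1-c}$ is independent of $\theta$ and of the batch. The bits of $\theta$ are independent, so she has at most $Lb/m$ nats of information about $\theta_{j_{1-c}}$. By Pinsker's inequality, her advantage is at most $\sqrt{2Lb/m}\le\eta_0$. ∎

*Remark 4:* For fixed $\varepsilon$, this threshold is tight up to a constant whenever the third term of (1) dominates. In that range Theorem 2 gives regret $O(Tb^{-1/d})$ with no cryptography.

### C. Equivalence With Private Information Retrieval

*Theorem 5:* For fixed $d$ and $K=2$, the following are equivalent.

1. There is $\zeta>0$ such that, for every $\eta>0$, some efficient family is computationally $(\eta\ln T)$-private, has download $O(T^\eta)$, and has regret at most $T^{1-\zeta}$ for large $T$.
2. For all constants $\varepsilon,\eta>0$, some efficient family is computationally $\varepsilon$-private, has download $O(T^\eta)$, and has regret $O(T^{(2d+1)/(2d+2)})$.
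3. For every $\eta>0$, there is a single-server PIR protocol with download $O(n^\eta)$.

The equivalence also holds if "download" is replaced throughout by total communication.

*Proof:* Clearly 2 implies 1.

*3 implies 2.* Run $\mathrm{TREE}(1,1,m)$ with $m=\lfloor T^{d/(2d+2)}\rfloor_2$. The edge pads its table and signs to $T$ bits. Every patient fetches her own pair $(a_j,s_j)$ with two PIR calls and selects $a_j$. Lemma 1 gives the regret bound, since retrieval errors are negligible.

For privacy, fix the table and signs. Replace the retrieved pair by its correct value, which changes the view negligibly. The final report is now independent of the PIR executions. We may therefore replace their indices by a fixed index, and privacy follows as in Theorem 1.

For efficiency, round $\gamma$ up to a dyadic constant below one, which preserves privacy and Lemma 1. Use two-armed Exp3 [13] with doubling as the learner. It has regret $O(\sqrt N)$ and needs only polynomial precision.

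*1 implies 3.* Fix an integer $\nu\ge2$ and put
$$\ell=\nu\lceil n^{1/\nu}\rceil,\qquad v=\lceil\log^2n\rceil,\qquad q=v\ell+1.$$
Let $\mathbb F$ be the field of size $2^w$, where $q<2^w\le2q$. Place the database on a grid of side $\lceil n^{1/\nu}\rceil$ in $\mathbb F^\nu$, and interpolate it by a polynomial $P$ of total degree at most $\ell$. Let $\theta$ list the bits of all values of $P$. Its length $m=w|\mathbb F|^\nu$ is at most $n^2$ for large $n$.

Take $T=n^{\lceil3/\zeta\rceil}$ and $L=\lceil4q^2w^2e^\varepsilon\rceil$. The server prepares $t$ and $\sigma$ for $\theta$ as in Section V-A. The client chooses a uniform curve $\Gamma:\mathbb F\to\mathbb F^\nu$ of degree at most $v$ such that $\Gamma(0)$ is the grid point of her index. Let $p_1,\dots,p_q$ be its values at $q$ fixed distinct nonzero arguments. These are Shamir shares, so any $v$ of them are independent and uniform. She runs one batch for each bit of each $P(p_l)$, and interpolates $P\circ\Gamma$ at zero.

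By (9), a uniform bit of $\theta$ is answered wrongly with probability at most $4/n$. Each $p_l$ is uniform, so the total error is at most $4qw/n\le1/3$ for large $n$.

For privacy, fix the database and all the server's choices before the batches. Replace the $qw$ real queries, one at a time, by the distributions from Lemma 5. This changes the acceptance probability of a given polynomial-size circuit by at most $qw\xi$.

Let $Q_p$ be the resulting law of the $w$ batches for a point $p$, and let $Q=V_1^{\otimes wL}$. By (10), $\|Q_p-Q\|_1\le1/(2q)$. The server's view has law
$$\mathbb E_\Gamma\bigotimes_{l=1}^q\big(Q+(Q_{p_l}-Q)\big).$$
Expand the product. A term with at most $v$ difference factors involves at most $v$ shares, so its expectation does not depend on the client's index. The remaining terms have total norm at most
$$\sum_{s>v}\binom qs(2q)^{-s}\le2^{-v}.$$
Two indices are thus distinguished with advantage at most $2qw\xi+2^{1-v}$. This holds for every inverse polynomial $\xi$, so the advantage is negligible.

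Repeat the protocol independently $\lceil\log^2n\rceil$ times and take the majority. The error becomes negligible, and privacy is preserved by a hybrid argument.

The number of sessions is $e^\varepsilon n^{3/\nu+o(1)}$. The download is therefore at most
$$n^{3/\nu+2\eta\lceil3/\zeta\rceil+o(1)}.$$
Since $\zeta$ is fixed, this exponent can be made arbitrarily small. Both reductions bound the upload in the same way, which proves the last assertion. ∎

*Remark 5:* Statement 3 holds under the quadratic residuosity assumption [25]. The converse direction shows that relaxing secrecy to LDP does not weaken the assumption needed for statement 1, even when $\varepsilon$ is a small multiple of $\ln T$.

## VI. Discussion

The lower bound treats all edge nodes as one observer. If several nodes are trusted not to collude, multi-server PIR [26] can reduce the download without computational assumptions. Theorem 3 also assumes pure privacy, one session per patient, and a worst-case cap on each download. It does not cover anonymous channels or returning patients who cache the table.

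Two questions remain open. The first is the minimax regret when $b<\varepsilon$. The second concerns large $\varepsilon$, where Theorem 4 has the factor $e^{-\varepsilon/d}$ and Theorem 3 has $e^{-\varepsilon/(d+1)}$. We do not know whether every substantial improvement on (1) in that range requires OT.

## VII. Conclusion

We determined, up to universal constants, the minimax regret of Lipschitz contextual learning under pure LDP with a download of $b\ge\max\{\varepsilon,5\log_2K\}$ bits per patient. A single randomized response, released in two parts, attains it. At a fixed privacy level, the unrestricted regret rate requires each patient to download as many bits as the whole table contains, up to a constant factor. For efficient two-record protocols with computational privacy, reducing this to an arbitrarily small power of $T$ is equivalent to single-server PIR with the same property.
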